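# Near-Optimality of Index Policies for Parallel Sequential Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a search on $d\ge2$ identical processors. Each of finitely many options is a randomized procedure with a known law, and any number of independent runs of it may be started. A controller observes all runs and may suspend, resume, or abandon them free of charge. The cost of the search is the elapsed time. For the problem of reaching a target, we define an index through a stopping problem for a single run. If every processor independently restarts the option with the best index, the expected time is within a factor $1/(1-(1-1/d)^d)<e/(e-1)$ of that of the optimal adaptive controller. As $d\to\infty$, no policy that uses only one option has a better guarantee. For runs that reveal nothing before they succeed, we find the exact worst-case loss of the best common restart time for every $d$. When the objective is elapsed time plus the shortfall of the best reward from a known upper bound, a second index gives the factor $2+1/(d-1)$. In a finite-state model in which runs can be copied, the exact price of using one option per period is $2-1/d$.**

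***Index Terms*—Algorithm portfolios, index policy, parallel search, restart strategies, sequential sampling.**

## I. Introduction

Suppose that $d$ identical processors are available for a search, together with a finite set $I$ of options. An option is a randomized procedure, such as a local search from a random starting point. Its runs take random amounts of time and may report on their progress. In each period a controller either advances up to $d$ runs by one step each or stops. Given an upper bound $M$ on the rewards, it seeks to minimize

$$\mathrm E\,[\,T+X\,],$$

where $T$ is the number of periods used and $X$ is $M$ minus the best reward found.

Castañon, Streltsov, and Vakili [1], building on Chow and Robbins [2] and Weitzman [3], solve this problem for one processor and uninterrupted samples. Each option has an index, and it is optimal to sample only from the option with the best index. They also observe that their theorem applies to synchronized batches of $d$ samples, but that the best batch may mix options. Two questions remain. How much can mixing gain? What replaces the index when random running times put the processors out of step?

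For one processor and a fixed target, Luby, Sinclair, and Zuckerman [4] show that restarting at a fixed time is optimal if a run reveals nothing before it succeeds. If progress can be observed, a Gittins index policy is optimal [5], [6]. With $d$ processors the problem becomes a bandit problem with multiple plays, and these results no longer hold. The one-processor index can lose a factor approaching $d$ (see the Example in Section IV).

The closest earlier work concerns runs without progress information. Luby and Ertel [7] show that a common restart time for all processors need not be optimal, but is within a constant factor of optimal. Shylo, Prokopyev, and Rajgopal [8] and Mostovyi, Prokopyev, and Shylo [9] study static portfolios, in which restart algorithms are assigned to processors in advance. Under its assumptions, [9] proves that a mixed portfolio is at most about $1.58$ times faster than the best single-algorithm portfolio, and that this bound is sharp. The constant $e/(e-1)$ is thus already known for static portfolios. For computational questions about synchronized batches, see Dughmi *et al.* [10].

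Our main result, Theorem 1, concerns the time to reach a target. It shows that a controller that races runs against one another, reacts to arbitrary progress reports, and moves runs between processors also gains less than $e/(e-1)$. The comparison is with an explicit index policy that uses one option and needs no communication except the signal to stop. The index comes from a dynamic program for a single run, whose horizon is bounded independently of $d$ for a given index value.

The following table summarizes the results. Throughout, $a=1-1/d$.

| Setting | Guarantee proved | No guarantee better than |
|---|---|---|
| Target, arbitrary progress reports (Theorem 1) | $1/(1-a^d)$ | $a/(1-e^{-a})$, for policies using one option |
| Target, no progress reports (Theorem 2) | $a/(1-e^{-a})$ | the same, for a common restart time |
| General rewards (Theorem 3) | $2+1/(d-1)$ | $a/(1-e^{-a})$, for policies using one option |
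| General rewards, finite states, copying allowed (Theorem 4) | $2-1/d$ | the same, for one option per period |

Calibration against a reference option goes back to Gittins [5], and our product-form lower bound is in the spirit of Whittle's formula [11]. Theorems 3 and 4 use Graham's device [12] of separating total work from the length of the critical task.

Section II states the model and Section III sets up the single-run dynamic program. Section IV treats the target problem. Sections V and VI treat general rewards, without and with copying.

## II. Mathematical Formulation

Fix $d\ge2$. A *run* of option $i\in I$ is a sequence of observations with values in a standard Borel space. Its *age* $u$ is the number of steps it has received, and $H(u)$ denotes its first $u$ observations. Its *loss* $X(u)\in[0,\infty]$ is a function of $H(u)$, is nonincreasing in $u$, and satisfies $X(0)=\infty$. It represents $M$ minus the best reward that the run has found. A sample in the sense of [1], with positive integer cost $C_i$ and reward $Y_i$, is a run that is silent until age $C_i$ and then has loss $M-Y_i$.

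At each time $t=0,1,\ldots$ a *policy* either stops or selects at most $d$ distinct runs, new or previously started, and advances each by one step. It may use all past observations and may randomize. Its cost is

$$J^\pi=\mathrm E[T+X],$$

where $T$ is the stopping time and $X$ is the least loss among all runs at time $T$. Let $\hat J=\inf_\pi J^\pi$.

### A. Assumptions

1) Runs are independent and have known laws. Each option can be run any number of times.
2) Starting, suspending, resuming, and abandoning a run are free. A run cannot be copied, except in Section VI.
3) Some option attains a finite loss with positive probability.

In the *target problem*, losses take only the values $0$ and $\infty$. Let $S\ge1$ be the age at which a run first has loss $0$, possibly $S=\infty$. We say that the run *succeeds* at age $S$. Here it suffices to consider policies that stop at the first success, and $J^\pi=\mathrm E[T]$.

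Let $\tau\ge1$ be a stopping time for a single run of option $i$. In the *restart policy* $\pi(i,\tau)$, each processor runs option $i$ until age $\tau$, starts a new run, and continues in this way until some processor succeeds.

## III. Dynamic Programming Formulation

This section and the next concern the target problem. For $r>0$, put

$$\lambda=\frac1{dr},\qquad y=dr\ln\frac d{d-1},\qquad v(u)=\left[\frac{1-e^{-\lambda(y-u)}}{\lambda}\right]^+ .$$

Then $v$ is nonincreasing, $v(0)=r$, and

$$v'=\lambda v-1\quad\text{on }[0,y). \tag{1}$$

These quantities have a simple meaning. Imagine a reference option that succeeds at exponential rate $\lambda$, so that $d$ processors using it need mean time $r$. Now let one processor use it, and replace the other processors by a deadline $y$ at which the search ends anyway. The expected time remaining at time $u$ is $v(u)$, and $y$ is chosen so that the mean time is again $r$.

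We offer this processor one run of option $i$, which it may give up at any age in favor of the reference option. Set $Z(u)=0$ if $S\le u$ or $u\ge y$, and otherwise

$$Z(u)=\min\{v(u),\;1+\mathrm E[Z(u+1)\mid H(u)]\}. \tag{2}$$

The cost of accepting the offer is

$$D_i(r)=1+\mathrm E[Z(1)].$$

Let $\tau_i(r)$ be the first age $u\ge1$ at which the run has succeeded or $Z(u)=v(u)$. It is at most $\lceil y\rceil$.

*Lemma 1:* The function $D_i$ is continuous and at least $1$. Suppose that $D_i(r)\le r$, and write $\tau=\tau_i(r)$ and $F=\{S>\tau\}$. Then, for every integer $u\ge0$,

$$\mathrm E[\,\tau-u+v(\tau)1_F\,;\ \tau>u\,]\le v(u)\,\mathrm P(\tau>u). \tag{3}$$

*Proof:* By backward induction, $D_i(r)$ is the minimum of $\mathrm E[\min(\tau',S)+v(\tau')1_{\{S>\tau'\}}]$ over stopping times $\tau'\ge1$, and $\tau$ attains it. Since $v$ depends continuously on $r$ in the supremum norm, $D_i$ is continuous.

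For $u\ge1$, on the event $\{\tau>u\}$,

$$\mathrm E[\tau-u+v(\tau)1_F\mid H(u)]=Z(u)\le v(u).$$

For $u=0$, (3) is the hypothesis $D_i(r)\le r$. □

## IV. Near-Optimality of Index Policies

### A. Indexes

Define the *index* of option $i$ by

$$r_i=\min\{r>0:\ D_i(r)\le r\},$$

with $r_i=\infty$ if there is no such $r$. The minimum is attained by Lemma 1. If $\mathrm P(S\le c)=p>0$, then $D_i(r)\le c+(1-p)r$, so $r_i$ is finite.

Let $i^*$ minimize $r_i$, and put $r^*=r_{i^*}$. The *index policy* is the restart policy

$$\pi^*=\pi\big(i^*,\tau_{i^*}(r^*)\big).$$

For $d=1$ the formula for $v$ would reduce to $v\equiv r$, and $r_i$ to the classical index $\inf_\tau \mathrm E[\min(\tau,S)]/\mathrm P(S\le\tau)$.

*Example:* Option A succeeds at its first step with probability $p$, and never later. Option B always succeeds at step $n$. Their classical indexes are $1/p$ and $n$. If $1/p=n+1$, the classical rule selects B and takes time $n$, whereas repeating A takes mean time asymptotic to $n/d$ as $n\to\infty$. In contrast, (1) gives $r_{\rm B}=n$ and $1/(dp)\le r_{\rm A}\le1+1/(dp)$.

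### B. The Cost of the Index Policy

In this subsection, fix $i$ and $r$ with $D_i(r)\le r$, and let $\tau$ and $F$ be as in Lemma 1. For real $t\ge0$, define

$$k(t)=\mathrm E\big[\,1-1_Fe^{\lambda(\tau-t)}\,;\ \tau>t\,\big].$$

*Lemma 2:* $k(t)\ge0$ for all $t$, and $\int_0^\infty k(t)\,dt\le r\,k(0)$.

*Proof:* Let $w(t)=(1-e^{-\lambda(y-t)})/\lambda$, so that $v=w^+$. Since $w'=\lambda w-1$,

$$w(\tau)=w(u)e^{\lambda(\tau-u)}-\int_u^\tau e^{\lambda(\tau-t)}dt .$$

Consequently,

$$\mathrm E[\tau-u+w(\tau)1_F;\ \tau>u]=\int_u^\infty k(t)\,dt+w(u)\big(\mathrm P(\tau>u)-k(u)\big).$$

Let $u$ be an integer with $\mathrm P(\tau>u)>0$. By (3), $v(u)\ge1$, and hence $w(u)=v(u)$. Using $w(\tau)\le v(\tau)$ and (3), we obtain

$$\int_u^\infty k(t)\,dt\le v(u)k(u). \tag{4}$$

The case $u=0$ is the second assertion.

We prove the first by backward induction on the integer $u$. If $\mathrm P(\tau>u)=0$, then $k$ vanishes on $[u,\infty)$. Otherwise, assume that $k\ge0$ on $[u+1,\infty)$. The function $k$ is nondecreasing on $[u,u+1)$, so it suffices to show that $k(u)\ge0$.

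If $k(u)<0$, then $\mathrm P(F,\tau>u)>0$, and $k$ is strictly increasing on $[u,u+1)$. Since $v(u)\ge1$, this gives $\int_u^\infty k>k(u)\ge v(u)k(u)$, which contradicts (4). □

*Lemma 3:* The restart policy $\pi(i,\tau)$ has cost at most $r$.

*Proof:* Consider the following auxiliary systems of $d$ independent processors. Processor $j$ uses the reference option until a deterministic time $\sigma_j\ge0$. It then performs $n_j$ consecutive runs of option $i$, each stopped at age $\tau$, and afterward uses the reference option forever. We claim that the mean time of the first success is at most $r$ for every choice of the $\sigma_j$ and $n_j$.

The proof is by induction on $\sum_jn_j$. If the sum is zero, the first success is exponential with mean $r$. Otherwise, among the processors with $n_j>0$, choose one with the least $\sigma_j$, and call it processor 1. Until time $\sigma_1$ all processors use the reference option, with total rate $1/r$. By memorylessness we may therefore assume that $\sigma_1=0$.

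Let $G(t)$ be the probability that processors $2,\ldots,d$ have no success by time $t$. Let $f(t)$ be the corresponding probability for a processor that performs $n_1-1$ runs from time $0$ and then uses the reference option. Put

$$B(s)=\int_s^\infty G(t)f(t-s)\,dt .$$

Apply the induction hypothesis with $(\sigma_1,n_1)$ replaced by $(s,n_1-1)$. For every $s\ge0$, it gives

$$\int_0^sG(t)e^{-\lambda t}dt+e^{-\lambda s}B(s)\le r .$$

Conditioning on the first run of processor 1, the mean time of the first success is therefore

$$\begin{aligned}
\mathrm E\Big[\int_0^\tau G(t)\,dt+1_FB(\tau)\Big]
&\le \mathrm E\Big[\int_0^\tau G(t)\big(1-1_Fe^{\lambda(\tau-t)}\big)dt+r1_Fe^{\lambda\tau}\Big]\\
&=\int_0^\infty G(t)k(t)\,dt+r\,(1-k(0)).
\end{aligned}$$

Since $G\le1$, Lemma 2 shows that this is at most $r$. The claim follows.

Finally, take $\sigma_j=0$ and $n_j=n$ for all $j$. This system agrees with $\pi(i,\tau)$ until time $n$, so $\mathrm E[\min(T,n)]\le r$ under $\pi(i,\tau)$. Let $n\to\infty$. □

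### C. A Bound on All Policies

*Lemma 4:* If $D_i(r)>r$ for every $i\in I$, then every policy satisfies $\mathrm E[T]\ge(1-a^d)\,r$.

*Proof:* Attach to each run its process $Z$ from (2), and set

$$\zeta=Z(u)/v(u)\in[0,1]$$

when the run has age $u<y$. A new run has $\zeta=1$ by hypothesis, and a successful run has $\zeta=0$. Put

$$\theta(t)=r\big(1-e^{-(y-t)/r}\big),\qquad 0\le t\le y .$$

Then $\theta'=\theta/r-1$ and $\theta(0)=(1-a^d)r$. Also $\theta(t)\le v(t)$, because $(1-e^{-cx})/c$ is decreasing in $c$ for $x\ge0$, and $1/r\ge\lambda$. A run's age $u$ at time $t$ is at most $t$, so

$$\theta(t)\le v(u). \tag{5}$$

Define

$$\Phi(t)=\theta(t)\prod_j\zeta_j\quad (t<y),\qquad \Phi(t)=0\quad(t\ge y),$$

where the product is over all runs started so far, including suspended ones. We show that, before the first success,

$$\mathrm E[\Phi(t+1)\mid\text{history at time }t]\ge\Phi(t)-1. \tag{6}$$

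If $t+1\ge y$, then $\Phi(t)\le(y-t)^+\le1$, and (6) holds. Suppose that $t+1<y$, and condition also on the choice of the active runs. We interpolate deterministically across the period. For an active run of age $u$ and $0\le s\le1$, let

$$\zeta(s)=\frac{(Z(u)-s)^+}{v(u+s)} .$$

For inactive runs, keep $\zeta$ constant. By (1), $v'\ge-1$, so $\zeta(s)\in[0,1]$. Again by (1), for almost every $s$,

$$\zeta'(s)\ge-\lambda\zeta(s)-\frac{1-\zeta(s)}{v(u+s)} .$$

Write $P=\prod_j\zeta_j(s)$. At most $d$ runs are active and $d\lambda=1/r$. Hence, using (5),

$$\begin{aligned}
\frac{d}{ds}\big[\theta(t+s)P\big]
&\ge\Big(\frac\theta r-1\Big)P-\frac\theta rP-\sum_{j\text{ active}}(1-\zeta_j)\prod_{l\ne j}\zeta_l\\
&\ge-\Big[\prod_j\zeta_j+\sum_j(1-\zeta_j)\prod_{l\ne j}\zeta_l\Big].
\end{aligned}$$

The last bracket is the probability that at most one of a family of independent events, with probabilities $1-\zeta_j$, occurs. It is at most $1$. Therefore

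$$\theta(t+1)\prod_j\zeta_j(1)\ge\Phi(t)-1 .$$

By (2), $\mathrm E[Z(u+1)\mid H(u)]\ge(Z(u)-1)^+$. Thus the actual new value of $\zeta_j$ has conditional mean at least $\zeta_j(1)$. The steps of different runs are conditionally independent, and (6) follows.

Let $T'=\min(T,\lceil y\rceil)$. Then $\Phi(T')=0$, and summing (6) gives $\mathrm E[T']\ge\Phi(0)=\theta(0)$. □

The preceding lemmas yield the main result.

*Theorem 1:* In the target problem, under the assumptions of Section II,

$$(1-a^d)\,r^*\ \le\ \hat J\ \le\ J^{\pi^*}\ \le\ r^* .$$

In particular,

$$J^{\pi^*}\le\frac{\hat J}{1-(1-1/d)^d}<\frac e{e-1}\,\hat J .$$

For every $\varepsilon>0$ there is an instance in which every policy that uses only one option costs at least $\big(a/(1-e^{-a})-\varepsilon\big)\hat J$. Thus $e/(e-1)$ is the best constant valid for all $d$.

*Proof:* Lemma 3 gives $J^{\pi^*}\le r^*$. Lemma 4 applies to every $r<r^*$ and gives the lower bound.

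For the last part, take options A and B of the Example with $p=1-e^{-1/(dn)}$. A policy that uses only A succeeds in any period with conditional probability at most $1-e^{-1/n}\le1/n$, so it costs at least $n$. A policy that uses only B also costs at least $n$.

Now let one processor run B while the others repeat A. The cost is

$$\sum_{t=0}^{n-1}e^{-at/n}=n\,\frac{1-e^{-a}}a+O(1). \tag{7}$$

Let $n\to\infty$. The resulting ratio $a/(1-e^{-a})$ tends to $e/(e-1)$ as $d\to\infty$. □

### D. Runs Without Progress Information

Suppose now that a run reveals only whether it has succeeded. This is the setting of [7], with several options and with suspension allowed. Write $f_i(u)=\mathrm P(S>u)$ for real $u\ge0$. Restarting option $i$ on all processors every $c$ steps costs

$$C_i(c)=\frac{\int_0^cf_i(u)^d\,du}{1-f_i(c)^d}.$$

Here the exact constant can be found for each $d$. Restricted to static portfolios, the next theorem is a finite-$d$ form of the bound in [9].

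*Theorem 2:* In the target problem without progress information,

$$\inf_{i,c}C_i(c)\le\frac a{1-e^{-a}}\,\hat J .$$

For every $d$ the constant is best possible, even when $I$ has one element.

*Proof:* Let $r=\inf_{i,c}C_i(c)$, and define

$$g_i(u)=\Big(1-\frac1r\int_0^uf_i(s)^d\,ds\Big)^+ .$$

The inequalities $r\le C_i(c)$ give $g_i\le f_i^d$ at the integers. Since $f_i$ is constant between integers, this holds everywhere. While $g_i>0$, put

$$m_i=g_i/f_i^d\in(0,1].$$

This function starts at $1$, has slope $-1/r$ between integers, and can only jump upward.

Consider a policy with $\mathrm E[T]<\infty$. After conditioning on its randomization, its schedule until the first success is deterministic. Let the ages of active runs increase linearly within each period. Write $f_j,g_j,m_j$ for the values associated with run $j$ at time $t$. Then $\mathrm P(T>t)=\prod_jf_j$.

Let $\mu=\min_jm_j$, with $\mu=1$ initially, and call a run attaining this minimum the *leader*. Put $h(x)=(1-e^{-ax})/a$. Until some $g_j$ vanishes, define

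$$\Phi(t)=r\,\mu^{-1/d}h(\mu)\prod_jg_j^{1/d}
=r\,\mathrm P(T>t)\,h(\mu)\prod_{j\ne\text{leader}}m_j^{1/d}. \tag{8}$$

The function $x^{-1/d}h(x)$ is nondecreasing on $(0,1]$, because

$$\frac{xh'(x)}{h(x)}=\frac{ax}{e^{ax}-1}\ge e^{-ax}\ge1-a=\frac1d .$$

The $g_j$ are continuous, so the first expression in (8) shows that $\Phi$ can only jump upward.

Within a period we differentiate the second expression, using $h'=1-ah$ and $h(\mu)\le\mu\le m_j$. Let $A$ be the set of active runs other than the leader. If the leader is inactive, then

$$-\Phi'\le \mathrm P(T>t)\sum_{j\in A}\frac{h(\mu)}{dm_j}\le \mathrm P(T>t).$$

If the leader is active, then $|A|/d\le a$, and

$$\begin{aligned}
-\Phi'&\le \mathrm P(T>t)\prod_{j\in A}m_j^{1/d}\Big[1-ah(\mu)+\sum_{j\in A}\frac{h(\mu)}{dm_j}\Big]\\
&\le \mathrm P(T>t)\prod_{j\in A}m_j^{1/d}\Big[1+\frac1d\sum_{j\in A}(1-m_j)\Big]\le \mathrm P(T>t).
\end{aligned}$$

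The last step uses $1-m_j\le-\ln m_j$ and $1+x\le e^x$.

If some $g_j$ vanishes at a finite time, then $\Phi$ tends to $0$ at the first such time. Otherwise $\Phi(t)\le r\,\mathrm P(T>t)\to0$. In either case, integration gives

$$\mathrm E[T]\ge\Phi(0)=r\,h(1),$$

which is the asserted inequality.

For sharpness, take one option that succeeds at step $1$ with probability $1-e^{-1/(dn)}$, and otherwise at step $n$. A restart time $c<n$ costs at least $1/(1-e^{-1/n})\ge n$. A restart time $c\ge n$ costs at least $ne^{-1/n}\ge n-1$. If one processor runs to completion and the others restart after every step, the cost is at most (7). □

## V. General Rewards

We return to losses in $[0,\infty]$. There is now an additional difficulty: stopping for a quick but mediocre result discards better runs that are still in progress. We control this effect by doubling the loss in the index and by randomizing the time at which a result is used.

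### A. Indexes

Define

$$N_i(z)=\max_{\tau\ge1}\ \mathrm E\Big[\big(z-\tau-2X(\tau)\big)^+-\frac\tau{d-1}\Big],$$

where $\tau$ ranges over stopping times. Continuing beyond age $z$ only lowers the payoff, so a bounded $\tau$ attains the maximum. The function $N_i$ is continuous, nondecreasing, and negative for $z\le1$.

Let $z_i$ be its least zero, with $z_i=\infty$ if there is none, and let $z^*=\min_iz_i$. Assumption 3 makes $z^*$ finite. Fix a minimizing option and a maximizing $\tau$. Then

$$\mathrm E\big(z^*-\tau-2X(\tau)\big)^+=\frac{\mathrm E[\tau]}{d-1}. \tag{9}$$

This is the index equation of [1], with the sampling cost divided among the processors and the run's own duration deducted from its reward.

Call a run *acceptable* if $\tau+2X(\tau)<z^*$. Let $p>0$ be the probability of this event, and put $m=\mathrm E[\tau]/p$. Suppose that a processor repeats the chosen option, stopping each run at age $\tau$, until it obtains an acceptable run. Let $\sigma$ be the starting time of that run, $U$ its duration, and $W$ its loss. Then $\sigma$ is independent of $(U,W)$, and $\mathrm E[\sigma]\le m$.

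*Lemma 5:* $\mathrm P(\sigma>t)\le m/(m+t)$ for all $t\ge0$.

*Proof:* If $\sigma>t$, the run in progress at time $t$ is unacceptable, and the process starts afresh when it ends. Hence $\mathrm E(\sigma-t)^+\ge\mathrm E[\sigma]\,\mathrm P(\sigma>t)$. It follows that

$$\mathrm E[\sigma]\ge(t+\mathrm E[\sigma])\,\mathrm P(\sigma>t).$$

Now use $\mathrm E[\sigma]\le m$. □

By quantile coupling, the processor can use $\sigma$ and independent randomization to produce a variable $\omega\ge\sigma$ with

$$\mathrm P(\omega>t)=\frac m{m+t}.$$

Define the policy $\pi^\circ$ as follows. Each processor independently carries out this procedure and calls for a stop at time $\lfloor\omega+U\rfloor$. Its acceptable run is complete by then. The search ends at the first call.

### B. The Cost of the Policy

*Lemma 6:* $J^{\pi^\circ}\le z^*$.

*Proof:* The variables $\omega_1,\ldots,\omega_d$ are independent of the pairs $(U_j,W_j)$. Put $\gamma_j=z^*-U_j-2W_j>0$. By (9) and direct integration,

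$$\mathrm E[\gamma_j]=\frac m{d-1}=\mathrm E\big[\min_j\omega_j\big].$$

Let $b$ minimize $\omega_j$, and let $w$ minimize $\omega_j+U_j$. Both are almost surely unique. With $K_j=\omega_j+U_j+W_j$, the realized cost is at most $K_w$, and

$$\mathrm E[K_b]=\frac m{d-1}+\mathrm E[U+W]=z^*-\mathrm E[W].$$

It remains to prove that $\mathrm E[K_w-K_b]\le\mathrm E[W]$.

Condition on $b$ and $\omega_b$. Fix $j\ne b$, and condition also on $(U_b,W_b)$ and $(U_j,W_j)$. Put $\Delta=U_b-U_j$. The variable $t=\omega_j-\omega_b$ has density

$$\frac{m+\omega_b}{(m+\omega_b+t)^2},$$

which is nonincreasing and at most $1/m$.

The event $w=j$ requires $t<\Delta$. It also requires that $j$ precede the remaining processors, and the probability of this is nonincreasing in $t$. If $\Delta\le0$, there is no contribution from $j$. Otherwise, for some nonincreasing function $\varphi$ with values in $[0,1/m]$, the conditional expectation of $(K_j-K_b)1_{\{w=j\}}$ is

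$$\int_0^\Delta(t-\Delta+W_j-W_b)\,\varphi(t)\,dt\le\frac\Delta m\Big(W_j-W_b-\frac\Delta2\Big)^+ .$$

Here we used $\int_0^\Delta(t-\Delta/2)\varphi(t)\,dt\le0$.

Acceptability of run $j$ gives $W_j-W_b-\Delta/2\le\gamma_b/2$. Moreover, $W_j-W_b-\Delta/2$ can be positive only if $\Delta<2W_j$. The conditional expectation is therefore at most $W_j\gamma_b/m$. Summing over $j\ne b$ and using independence,

$$\mathrm E[K_w-K_b]\le\frac{d-1}m\,\mathrm E[W]\,\mathrm E[\gamma_1]=\mathrm E[W].\qquad\square$$

*Theorem 3:* Under the assumptions of Section II, every policy satisfies

$$J^{\pi^\circ}\le z^*\le\mathrm E\Big[\Big(2+\frac1{d-1}\Big)T+2X\Big].$$

In particular, $J^{\pi^\circ}\le\big(2+1/(d-1)\big)\hat J$.

*Proof:* The first inequality is Lemma 6. For the second, we may assume that the policy has finite cost. For each run, let $Q(u)$ be the Snell envelope of the payoff

$$\big(z^*-u-2X(u)\big)^+-\frac u{d-1}.$$

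It is a supermartingale that dominates this payoff. Also $Q(0)=0$, because $X(0)=\infty$ and $N_i(z^*)\le0$ for every $i$.

The sum of these envelopes over all started runs, evaluated at their current ages, is a supermartingale in real time that starts at $0$. Stop it at $\min(T,n)$. The ages sum to at most $dT$. On $\{T\le n\}$, the best run has loss $X$ and age at most $T$. Hence

$$\mathrm E\big[(z^*-T-2X)^+;\ T\le n\big]\le\frac d{d-1}\,\mathrm E[T].$$

Let $n\to\infty$ and rearrange. □

## VI. Vector Sampling and Copying

Finally, suppose that any state reached so far can be copied to several processors, as in population methods such as "go with the winners" [13].

Let the states form a finite set, with losses $\ell(s)\in[0,\infty)$ and initial state $s_0$. Option $i$ is a transition kernel $P_i$. In each period, every processor may apply any option to any state already seen, and the resulting successors are conditionally independent. The cost is $\mathrm E[T+X]$, where $X$ is the least loss seen.

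If the kernels do not depend on the state, this is the vector sampling problem of [1, Remark 1], with finitely many reward values and unit cost per batch.

Define the index $R$ as the limit of the decreasing iteration, started at $\ell$, for the equation

$$R(s)=\min\Big\{\ell(s),\ 1+\min_i\mathrm E\big[\min\{R(s),R(s_1),\ldots,R(s_d)\}\big]\Big\}, \tag{10}$$

where $s_1,\ldots,s_d$ are independent with law $P_i(s,\cdot)$. The limit solves (10) by continuity.

The policy $\pi^\dagger$ keeps a seen state $s$ of least index. It stops if $R(s)=\ell(s)$. Otherwise all processors apply to $s$ one option that attains the minimum in (10).

*Lemma 7:* If $G_1,\ldots,G_d$ are nonnegative, independent, and identically distributed, and $\mathrm E[\max_jG_j]\le1$, then $\mathrm E(G_1-a)^+\le1/d$.

*Proof:* Assume that $p=\mathrm P(G_1>a)>0$, since otherwise there is nothing to prove. Put $q=1-(1-p)^d$. Selecting the first $G_j$ that exceeds $a$ shows that $q\,\mathrm E[G_1\mid G_1>a]\le1$. Thus

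$$\mathrm E(G_1-a)^+\le p\,(1/q-a).$$

If $N$ is geometric on $\{1,2,\ldots\}$ with mean $1/p$, then

$$\frac1q=\mathrm E\lceil N/d\rceil\le\frac1{dp}+a .$$

Combining the two inequalities proves the lemma. □

*Theorem 4:* In the finite-state model with copying, every policy satisfies

$$J^{\pi^\dagger}\le R(s_0)\le\mathrm E\big[(2-1/d)\,T+X\big].$$

In particular, $J^{\pi^\dagger}\le(2-1/d)\hat J$. For every $d$, no smaller factor can be guaranteed by policies that apply only one option in each period.

*Proof:* Let $R_t$ be the least index seen by time $t$. Under $\pi^\dagger$, (10) makes $t+R_t$ a nonnegative martingale until stopping. Hence $T$ is almost surely finite and $X\le R_T$. Fatou's lemma gives the first inequality.

Now consider any policy. If processor $j$ applies an option to a state $s$ and obtains $s'$, put $G_j=(R(s)-R(s'))^+$. By (10), the maximum of $d$ independent copies of $G_j$ has conditional mean at most $1$. Since

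$$R_t-R_{t+1}\le\max_jG_j\le a+\sum_j(G_j-a)^+,$$

Lemma 7 bounds the expected decrease in each period by $a+1=2-1/d$. As $R_T\le X$, the second inequality follows.

For sharpness, take states $0,\ldots,n$, with $s_0=n$ and $\ell(s)=s$, and fix an integer $L\ge2$. Option A moves $s$ to $(s-1)^+$. Option B moves $s$ to $(s-L)^+$ with probability $p$ and otherwise leaves it unchanged, where $1-(1-p)^d=1/L$.

A period that uses only one option lowers the least state seen by at most $1$ in expectation. Every policy restricted to such periods therefore costs at least $n$.

Instead, apply A on one processor and B on the others, always to the least state seen. Before truncation at $0$, the mean progress per period is

$$\nu=1+(L-1)\big(1-(1-1/L)^a\big).$$

By Wald's identity, state $0$ is reached in mean time at most $(n+L)/\nu$. Let $n\to\infty$ and then $L\to\infty$. Since $\nu\to1+a=2-1/d$, the result follows. □

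*Remark 1—What Is Not Settled:* With progress reports and fixed $d$, the two constants in Theorem 1 differ. They are approximately $1.333$ and $1.271$ for $d=2$, and $1.535$ and $1.517$ for $d=10$. For general rewards without copying, Theorems 1 and 3 place the worst-case price of using one option between $e/(e-1)$ and $2$ as $d\to\infty$. We have not determined it exactly. All of our results assume an unlimited supply of runs, as in [1], and do not cover the limited supply of [3].
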